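# Twin parameters and minimax estimation of mixed semimartingales near H = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ equidistant observations on $[0,1]$ of a Brownian motion plus a correlated fractional Brownian motion. The optimal rates at each fixed Hurst parameter $H\neq\frac12$ are known. We determine what can be achieved uniformly when $H$ ranges over a compact subinterval of $(0,\frac34)$ around $\frac12$, and the other parameters over a convex body on which the correlation differs from $0$ and $\pm1$. Under negative correlation, the minimax rate for $H$ is $n^{-1/6}$. Under positive correlation, it drops to $n^{-1/8}$ as soon as the parameter set crosses an explicit plane. The cause is an involution of the parameters that preserves the autocovariances to third order in $H-\frac12$. We also find the rates for the volatility near $H=\frac12$, a two-point limit law for the GMM estimator and, under a regularity condition on the parameter set, the exact limiting minimax error probability at scale $n^{-1/8}$. Time variation in the coefficients can restore the rate $n^{-1/6}$. A split-sample estimator attains this improvement, while the GMM estimator does not.

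## 1. Introduction

A correlated mixed fractional Brownian motion (mfBm) is a process
$$Y_t=\sqrt C\,B_t+\sqrt\Pi\,B(H)_t,\qquad B(H)_t=N_H\int_{-\infty}^t\big((t-s)_+^{\varepsilon}-(-s)_+^{\varepsilon}\big)\,d\tilde B_s. \tag{1.1}$$
Here $\varepsilon=H-\frac12$, $N_H=\sqrt{\sin(\pi H)\Gamma(2H+1)}/\Gamma(H+\frac12)$, and $B,\tilde B$ are standard Brownian motions with correlation $\lambda$. The case $\lambda=0$ goes back to [5].

Chong, Delerue and Mies [7] found that correlation adds a third power law to the covariance, with coefficient proportional to $\Lambda=\lambda\sqrt{C\Pi}$. For each fixed $H\ne\frac12$, they determined the optimal rates for estimating $H$ and the identifiable coordinates of $v=(C,\Lambda,\Pi)$ from $(Y_{i/n})_{i\le n}$. They attained these rates by a generalized method of moments (GMM). The rate for $H$ is $n^{-\min(1/2,\,1-H)}$.

As noted in [7], the constants in these rates diverge as $H\to\frac12$. The simulations there also show two effects that a fixed-parameter theory does not describe. The estimator of $H$ is bimodal for positive $\lambda$ but not for negative $\lambda$. Moreover, $\lambda=0.5$ and $\lambda=0.9$ are hard to tell apart, which is left unexplained.

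We ask what accuracy can be guaranteed if $H$ is not known to stay away from $\frac12$. Throughout, $I=[H_-,H_+]$ with $0<H_-<\frac12<H_+<\frac34$, and $K$ is a compact subset of
$$\mathcal P=\{(C,\Lambda,\Pi): C>0,\ 0<\Lambda^2<C\Pi\}.$$
The answer depends on the position of $K$ relative to the plane $F=\{\Lambda=2\Pi\}$. We distinguish two cases.

- **(K3)** $K$ is convex, has nonempty interior and does not meet $F$.
- **(K4)** $K$ is convex and its interior meets $F$.

A convex body with negative correlation satisfies (K3). A small ball around $(16,2,1)$, where $\lambda=\frac12$, satisfies (K4).

We call $\psi_n$ the *minimax rate* if the minimax probability of an error larger than $t\psi_n$ has positive $\liminf_n$ for some $t>0$, and its $\limsup_n$ tends to $0$ as $t\to\infty$.

**Theorem 1.1.** *Consider (1.1) and assume (K$p$) with $p\in\{3,4\}$.*

1. *The minimax rate for $H$ over $I\times K$ is $n^{-1/(2p)}$.*
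2. *Let $h_n>0$ satisfy $h_n\log n\to0$, and put $\psi_n=\min\{1,n^{-1/2}h_n^{-p}\}$. Over $\{h_n\le|H-\frac12|\le2h_n\}\times K$, the minimax rate is $\psi_n$ for each of $C,\Lambda,\Pi$, and $h_n\psi_n$ for $H$.*

In particular, on the sets in Part 2, the volatility can be estimated uniformly consistently if and only if $n^{1/(2p)}h_n\to\infty$. Under (K4), the first autocovariance already detects the fractional component once $h_n\gg n^{-1/2}$. Detection and estimation are thus separated by the whole range from $n^{-1/2}$ to $n^{-1/8}$.

Earlier work on mixed fractional models keeps the Hurst parameters fixed. For independent components, estimators are given in [6, 8, 12], and local asymptotic normality is studied in [3, 4]. In [1], the information matrix of a sum of independent fractional Brownian motions is shown to degenerate as the indices approach each other.

Our methods owe most to the theory of finite mixtures. The gap between pointwise and uniform rates, moment matching, and polynomial test functions come from [10, 15]; see [13] for separation-dependent rates. Symmetry-dependent rates and irregular behaviour of the likelihood estimator in weakly separated mixtures appear in [11] and [9]. Drifting parameter sequences are standard under weak identification [2], and exact minimax constants near a point of nonidentification are studied in [16]. The mixing measure in (1.1) has a special structure: its atoms $0,\varepsilon,2\varepsilon$ are tied together, and the middle one can have either sign. This structure produces the involution on which our results rest.

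Section 2 introduces the involution. Section 3 gives uniform upper bounds under stochastic volatility and the two-point limit law. Section 4 gives the exact minimax constant and the optimal rate under time-varying coefficients. Section 5 returns to the simulations of [7], and Sections 6 and 7 contain the proofs.

We assume $n\ge3$. Constants in $\lesssim$ and $\asymp$ depend only on $I$, $K$ and the quantities $K_0,A,r$ introduced below. We write $\nu(f)=\int f\,d\nu$, $|\cdot|$ for Euclidean and $\ell^2$ norms, and $\Phi$ for the standard normal distribution function.

## 2. Twin parameters

For $\xi=(h,v)\in\mathbb R\times\mathbb R^3$, define
$$\mu_\xi=C\delta_0+2\Lambda\delta_h+\Pi\delta_{2h},\qquad M_j(\xi)=\mu_\xi(x^j).$$
Let $\phi_H=N_H/(H+\frac12)$. This is the correlation of $\tilde B_1$ and $B(H)_1$, so $0<\phi_H\le1=\phi_{1/2}$. For $\theta=(H,v)$, put
$$T_{n,H}=\operatorname{diag}(1,\phi_Hn^{-\varepsilon},n^{-2\varepsilon}),\qquad \mu^n_\theta=\mu_{(\varepsilon,T_{n,H}v)},\qquad m_j(\theta)=\mu_\theta^n(x^j).$$
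Note that $T_{n,H}$ tends to the identity when $\varepsilon\log n\to0$.

With $\Delta_iY=Y_{i/n}-Y_{(i-1)/n}$, the covariance formula of [7] (see also (7.7) below) reads
$$n\operatorname{Cov}(\Delta_iY,\Delta_{i+k}Y)=\mu^n_\theta(\gamma_k),\qquad \gamma_k(x)=\tfrac12\big(|k+1|^{1+x}-2k^{1+x}+|k-1|^{1+x}\big).$$
Since $\max_K|\lambda|<1$, we have $m_0(\theta)\asymp s_n(H):=1+n^{-2\varepsilon}$ on $I\times K$.

Let $\gamma=(\gamma_k)_{k\ge0}$ and $g_j=\gamma^{(j)}(0)/j!$. Then $g_0=(1,0,0,\dots)$, and the other $g_j$ vanish at lag $0$. The difference of two measures $\mu^n_\theta$ has at most five atoms. For such measures, autocovariances and moments are interchangeable. Set $\|\nu\|=\max_{0\le j\le4}|\nu(x^j)|$.

**Lemma 2.1.** *The sequences $g_0,\dots,g_4$ lie in $\ell^2$, and their restrictions to lags $0,\dots,4$ are linearly independent. Let $\nu$ be a signed measure carried by five points of $[2H_--1,2H_+-1]$.*

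(a) *We have $\|\nu\|\lesssim\max_{k\le4}|\nu(\gamma_k)|$.*

(b) *If the points lie in $[-e,e]$ with $e\le\frac14$, then $\big|\nu(\gamma)-\sum_{j\le4}\nu(x^j)g_j\big|\lesssim e\|\nu\|$.*

There are four parameters, so one might expect $M_0,\dots,M_3$ to determine them. This can fail under positive correlation. If $\Lambda,\Pi>0$, define the *twin* $v^*=(C^*,\Lambda^*,\Pi^*)$ by
$$q=q(v)=\frac{\Lambda+4\Pi}{2(\Lambda+\Pi)},\qquad \Lambda^*=\frac{2\Pi}{q^2},\qquad \Pi^*=\frac{\Lambda}{2q^2},\qquad C^*+2\Lambda^*+\Pi^*=C+2\Lambda+\Pi,$$
and put $\xi^*=(h^*,v^*)$ with $h^*=qh$. Points with $\Lambda<0$ have no twin. For example, $(150,25,25)$ and $(153,32,8)$ are twins, with correlations of about $0.41$ and $0.91$.

**Proposition 2.2.**

(a) *The map $\xi\mapsto\xi^*$ is a smooth involution of $\{\Lambda,\Pi>0\}$. The points of $F$ are their own twins, and other twins lie on opposite sides of $F$. Moreover, $M_j(\xi^*)=M_j(\xi)$ for $j\le3$, and*
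$$M_4(\xi^*)-M_4(\xi)=h^4S(v),\qquad S(v)=\frac{3\Lambda\Pi(2\Pi-\Lambda)}{(\Lambda+\Pi)^2}.$$

(b) *Let $\xi,\xi'\in\mathbb R\times\mathcal P$ have the same $M_0,\dots,M_3$. If $h=0$, then $h'=0$. If $h\neq0$, then $\xi'=\xi$, or else $\Lambda>0$ and $\xi'=\xi^*$.*

(c) *The map $(M_0,\dots,M_3)$ is a local diffeomorphism wherever $h\ne0$ and $v\notin F$.*

The next result is a quantitative version of (b). From now on, $K_0$ denotes a compact subset of $K$ none of whose points has a twin in $K$. One can always take $K_0=K\cap\{\Lambda<0\}$. Under (K3), one can take $K_0=K$, by (a) and convexity.

**Proposition 2.3.** *For $\theta,\theta'\in I\times K$, let $d=\|\mu_\theta^n-\mu_{\theta'}^n\|/s_n(H)$ and $e=\max(|\varepsilon|,|\varepsilon'|)$.*

(a) *If $e\log n\le1$, then $e^3|H-H'|+e^4|v-v'|\lesssim d$.*

(b) *There is $\eta>0$ such that $v\in K_0$ and $e\log n\le\eta$ imply $e^2|H-H'|+e^3|v-v'|\lesssim d$.*

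(c) *For all $\eta,\ell>0$ and $n\ge n_0(\eta,\ell)$, the conditions $e\log n>\eta$ and $d\le\ell n^{-1/2}$ imply $|H-H'|\le n^{-1/4}$.*

Finally, we quantify the information about the fourth moment. For $5\le r\le\infty$, restrict the $g_j$ to lags $k<r$ and write
$$g_4=g^\perp+\sum_{j\le3}\beta_jg_j,\qquad g^\perp\perp g_0,\dots,g_3,\qquad J_r=|g^\perp|^2. \tag{2.1}$$
Then $\beta_0=0$ and $0<J_r<\infty$. Since $J_r$ is a ratio of Gram determinants, $J_r\to J:=J_\infty$ as $r\to\infty$.

## 3. Uniform semiparametric estimation

Let $B,B'$ be independent Brownian motions on a filtered space. Consider the mixed semimartingale
$$Y_t=\int_0^ta_s\,ds+\int_0^t\sigma_s\,dB_s+N_H\int_{-\infty}^t\big((t-s)_+^\varepsilon-(-s)_+^\varepsilon\big)(\rho_s\,dB_s+\rho'_s\,dB'_s).$$
Its spot parameter is $v(t)=(C(t),\Lambda(t),\Pi(t))=(\sigma_t^2,\sigma_t\rho_t,\rho_t^2+\rho_t'^2)$. We estimate $\theta=(H,v)$, where $v=\int_0^1v(t)\,dt$.

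**Assumption (A).** We have $H\in I$, and the coefficients are predictable. For a fixed constant $A$, the processes $\sigma,\rho,\rho'$ are bounded by $A$, and
$$\mathbb Ea_t^2\le A,\qquad \mathbb E|v(t)-v(s)|\le A|t-s|^{1/2},\qquad s,t\in[0,1].$$

The model of [7] corresponds to $\rho=\rho'=0$ at negative times. The smooth part of the kernel allowed there only adds a drift.

We speak of a *Gaussian model* if $a=0$, the coefficients are deterministic, and $v(\cdot)$ is $K$-valued, $1$-Lipschitz and constant on $(-\infty,0]$. Constant paths give (1.1). We take $A$ large enough for all Gaussian models to satisfy (A).

Fix $r\ge5$ and let $\hat V_k=\sum_{i=1}^{n-k}\Delta_iY\Delta_{i+k}Y$ for $0\le k<r$. Whenever $\gamma$ or $g_j$ is compared with $\hat V$, it is restricted to these lags. Let $\mathcal W_n$ be positive definite, possibly random, with condition number at most $A$. We study a measurable global minimizer of the GMM criterion of [7],
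$$\hat\theta_n=(\hat H_n,\hat v_n)\in\operatorname*{argmin}_{\theta'\in I\times K}\big|\mathcal W_n^{1/2}\big(\hat V-\mu^n_{\theta'}(\gamma)\big)\big|^2. \tag{3.1}$$
No preliminary test of $H=\frac12$ is used.

**Theorem 3.1.** *Let $p=4$. Uniformly over all models satisfying (A) with $v\in K$ almost surely,*
$$\hat H_n-H=O_{\mathbb P}(n^{-1/(2p)}).$$
*If $h_n\log n\to0$, then uniformly over those models with $|\varepsilon|\le2h_n$,*
$$|\varepsilon|^{p-1}|\hat H_n-H|+|\varepsilon|^p|\hat v_n-v|=O_{\mathbb P}(n^{-1/2}).$$
*Over the models with $v\in K_0$ almost surely, both statements hold with $p=3$.*

At the critical scale, the estimator chooses at random between the truth and its twin. Let
$$E=\{v\in K:\Lambda>0,\ v^*\in K\}.$$
Under (K4), this set has nonempty interior, because the twin map is continuous and fixes $F$.

**Theorem 3.2.** *Consider a Gaussian model with a fixed path whose mean $v$ lies in $\operatorname{int}E\setminus F$. Let $H=\frac12+hn^{-1/8}$ with $h\ne0$, and suppose that $\mathcal W_n\to\operatorname{diag}(w,1,\dots,1)$ in probability for some $w>0$. Then $(n^{1/8}(\hat H_n-\frac12),\hat v_n)$ converges in law to a distribution on the two points $\xi=(h,v)$ and $\xi^*$. The mass at $\xi^*$ is*
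$$\Phi\Big(-\frac{\sqrt{J_r}\,h^4|S(v)|}{2m}\Big),\qquad m^2=\int_0^1\big(C(t)+2\Lambda(t)+\Pi(t)\big)^2dt.$$

Weighting by the inverse asymptotic covariance of $\hat V$ corresponds to $w=\frac12$. If instead $\Lambda<0$, Theorem 3.1 shows that the limit is the single point $\xi$.

## 4. Sharp lower bounds

The twin determines the minimax constant as well as the rate. For $v\in\mathcal P$ with $\Lambda>0$, define
$$\kappa(v)=\frac{384\,\Lambda\Pi(\Lambda+\Pi)^2}{|\Lambda-2\Pi|^3\,(C+2\Lambda+\Pi)}\in(0,\infty].$$
Since $q-1=(2\Pi-\Lambda)/(2(\Lambda+\Pi))$, we have for $v\notin F$
$$\frac{h^4|S(v)|}{2M_0(\xi)}=\kappa(v)\Big(\frac{h^*-h}{2}\Big)^4. \tag{4.1}$$

**Theorem 4.1.** *Consider (1.1). Suppose that $E$ has nonempty interior and that $\kappa_K:=\min_E\kappa$ equals $\inf_{\operatorname{int}E}\kappa$. Then for every $t>0$,*
$$\lim_{n\to\infty}\ \inf_{\check H}\ \sup_{\theta\in I\times K}\mathbb P_\theta\big(|\check H-H|>tn^{-1/8}\big)=\Phi\big(-\sqrt J\,\kappa_K\,t^4\big),$$
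*where the infimum is over all estimators based on $(Y_{i/n})_{i\le n}$.*

The equality of the two infima holds if $E$ is the closure of its interior. It is also generic in the following sense. For $K$ satisfying (K4), let $K_u$ be its closed $u$-neighbourhood, with $u>0$ small. Then $E(K_{u'})\subset\operatorname{int}E(K_u)$ for $u'<u$. Hence the equality holds at every continuity point of the monotone function $u\mapsto\kappa_{K_u}$.

The factor $q$ depends only on $\Lambda/\Pi$. If this ratio changes over time, different parts of the sample point to different twins but to the same true $H$. To exploit this, let $v^{(1)},v^{(2)}$ be the averages of $v(t)$ over $[0,\frac12]$ and $[\frac12,1]$. Let $\mathcal M(\omega)$ be the class of models satisfying (A) for which, almost surely,
$$v^{(1)},v^{(2)}\in K,\qquad \big|\Lambda^{(1)}/\Pi^{(1)}-\Lambda^{(2)}/\Pi^{(2)}\big|\ge\omega .$$
Let $\hat V^{(1)}$ and $\hat V^{(2)}$ be twice the parts of $\hat V$ with $i\le n/2$ and $i>n/2$. Define $\tilde H_n$ by minimizing
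$$\sum_{l=1}^2\big|\hat V^{(l)}-\mu^n_{(H',v_l')}(\gamma)\big|^2\quad\text{over }(H',v_1',v_2')\in I\times K^2 .$$

**Theorem 4.2.** *Assume (K4). There is $\omega_0\in(0,1]$ such that, for every sequence $\omega_n\in[0,\omega_0]$, the minimax rate for $H$ over $\mathcal M(\omega_n)$ is*
$$\min\{n^{-1/8},\ (\omega_n^2n)^{-1/6}\}.$$
*It is attained by $\tilde H_n$, which does not depend on $\omega_n$.*

For small fixed $\omega>0$, the class $\mathcal M(\omega)$ contains Gaussian models covered by Theorem 3.2. Along them, the GMM estimator with the weights of that theorem has errors of order $n^{-1/8}$, whereas $\tilde H_n$ attains $n^{-1/6}$. Thus (3.1) is not minimax rate-optimal on this class.

## 5. Comparison with simulations

This section is an illustration and is not used in the proofs. The design in [7, Section 5] has $n=468{,}000$ increments, so $n^{-1/8}\approx0.20$. The Brownian part carries two thirds of their variance.

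Approximating $\phi_H$ by $1$, the choice $\lambda=0.9$ gives $v\approx(0.667,0.147,0.040)$ at the sampling scale, normalized to total variance one. For this point, $q\approx0.82$ and $|S(v)|\approx0.034$, and the twin has correlation about $0.44$. So the designs with $\lambda=0.9$ and $\lambda=0.5$ are close to being twins. The table compares the twin with the medians reported in [7] for $\lambda=0.9$ and $H<\frac34$.

| True $H$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.6 | 0.7 |
|---|---|---|---|---|---|---|
| Twin value $\frac12+q\varepsilon$ | 0.172 | 0.254 | 0.336 | 0.418 | 0.582 | 0.664 |
| Median estimate of $H$ | 0.149 | 0.259 | 0.360 | 0.415 | 0.582 | 0.663 |
| Median estimate of $\lambda$ | 0.56 | 0.49 | 0.47 | 0.51 | 0.65 | 0.46 |

The direction and approximate size of the displacement agree, as does its absence for negative $\lambda$. Theorem 3.2 does not describe the whole finite-sample distribution, however. It gives the twin a mass below $\frac12$, and [7] places the second mode nearer to $\frac12+\frac12\varepsilon$.

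## 6. Proofs of the theorems

We use two probabilistic results, which are proved in Section 7.

**Proposition 6.1.** *Under (A), $\mathbb E|\hat V-\mu^n_\theta(\gamma)|\lesssim s_n(H)n^{-1/2}$. The same holds for $\hat V^{(l)}$ with $v^{(l)}$ in place of $v$.*

**Proposition 6.2.** *Let $(H_n,v_n(\cdot))$ and $(H_n',v_n'(\cdot))$ be Gaussian models with $(|\varepsilon_n|+|\varepsilon_n'|)\log n\to0$. Put $\nu_{n,t}=\mu^n_{(H_n',v_n'(t))}-\mu^n_{(H_n,v_n(t))}$. Let $\pi_n$ be the smallest sum of error probabilities of a test between the two models.*

(a) *If $\sup_t\|\nu_{n,t}\|=O(n^{-1/2})$, then $\liminf\pi_n>0$.*

(b) *Suppose that the paths are constant, that $C_n+2\Lambda_n+\Pi_n\to m$, and that $\sqrt n\,\nu_n(x^j)\to y_j$ for $j\le4$, with $y_0=0$. Then $\pi_n\to2\Phi\big(-|\sum_jy_jg_j|/(2m)\big)$.*

(c) *Suppose that $\varepsilon_n=O(n^{-1/8})$ and $v_n(\cdot)\to v(\cdot)$ uniformly. With $\theta_n=(H_n,\int_0^1v_n)$ and $m$ as in Theorem 3.2,*
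$$\sqrt n\Big(\hat V-\sum_{j\le4}m_j(\theta_n)g_j\Big)\xrightarrow{d}N\big(0,\ m^2\operatorname{diag}(2,1,\dots,1)\big).$$

**Proof of Theorem 3.1.** The true $\theta$ competes in (3.1), so $|\mu^n_{\hat\theta_n}(\gamma)-\mu^n_\theta(\gamma)|\lesssim|\hat V-\mu^n_\theta(\gamma)|$. By Lemma 2.1(a) and Proposition 6.1,
$$Z_n:=\sqrt n\,\|\mu^n_{\hat\theta_n}-\mu^n_\theta\|/s_n(H)\quad\text{satisfies}\quad\mathbb EZ_n\lesssim1. \tag{6.1}$$

On $\{Z_n\le\ell\}$, apply Proposition 2.3 with $\theta'=\hat\theta_n$. Take $\eta=1$ if $p=4$, and $\eta$ from part (b) if $p=3$. For large $n$, one of the following holds:

- $e\log n>\eta$ and $|\hat H_n-H|\le n^{-1/4}$;
- $e^{p-1}|\hat H_n-H|+e^p|\hat v_n-v|\lesssim\ell n^{-1/2}$.

Since $|\hat H_n-H|\le2e$, the first claim follows. If $|\varepsilon|\le2h_n$, the first alternative is impossible for large $n$. As $e\ge|\varepsilon|$, the second claim follows. ∎

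The lower bounds in Theorems 1.1 and 4.2 use the two-point method [14, Chapter 2] with a common construction. Abbreviate $M_j=M_j(1,v)$. For $z>0$, define the linear map $L_zv=(C_z,\Lambda_z,\Pi_z)$ by
$$\Lambda_z=\frac{M_1}{z}-\frac{M_2}{2z^2},\qquad \Pi_z=\frac{M_2}{2z^2}-\frac{M_1}{2z},\qquad C_z=M_0-2\Lambda_z-\Pi_z .$$
Then $L_1$ is the identity, and
$$\partial_zL_zv\big|_{z=1}=(\Lambda-\Pi,\ 2\Pi,\ -\Lambda-3\Pi). \tag{6.2}$$
The moments of order $0,\dots,4$ of $\mu_{(z\tau,L_zv)}$ are
$$M_0,\quad \tau M_1,\quad\tau^2M_2,\quad\tau^3(3zM_2-2z^2M_1),\quad\tau^4(7z^2M_2-6z^3M_1).$$

Fix $v^\circ\in\operatorname{int}K$ and a small $u_0\le\frac13$. Take $\frac12$-Lipschitz paths $v_n(\cdot)$ in a small ball around $v^\circ$, numbers $u_n\in(0,u_0]$, and $\tau_n>0$ with $\tau_n\log n\to0$. For large $n$,
$$H_n^\pm=\tfrac12+(1\pm u_n)\tau_n,\qquad v_n^\pm(t)=T_{n,H_n^\pm}^{-1}L_{1\pm u_n}v_n(t) \tag{6.3}$$
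are Gaussian models. Their third moments differ by $2u_n\tau_n^3(3M_2-4M_1)$, and $3M_2-4M_1=4\Pi-2\Lambda$. Hence
$$\|\nu_{n,t}\|\lesssim u_n\big(\tau_n^3|\Lambda_n(t)-2\Pi_n(t)|+\tau_n^4\big). \tag{6.4}$$

**Proof of Theorem 1.1.** The upper bounds follow from Theorem 3.1, with $K_0=K$ under (K3). For those $n$ with $\psi_n=1$ in Part 2, use the estimate $\frac12$ for $H$ and the boundedness of $K$.

For the lower bounds, choose $v^\circ\in\operatorname{int}K$ at which no coordinate of (6.2) vanishes. Under (K4), take $v^\circ\in F$, where (6.2) equals $\Pi\cdot(1,2,-5)$. Use (6.3) with $v_n\equiv v^\circ$, $\tau_n=\frac32h_n$ and $u_n=u_0\psi_n$.

Both parameters belong to the set in Part 2, and (6.4) gives $\|\nu_n\|\lesssim\psi_nh_n^p\le n^{-1/2}$. By Proposition 6.2(a), $\liminf\pi_n>0$.

The Hurst parameters differ by $3u_0h_n\psi_n$. Because $\tau_n\log n\to0$, the derivative of $z\mapsto T_{n,1/2+z\tau_n}^{-1}L_zv^\circ$ converges to $\partial_zL_zv^\circ$ uniformly for $|z-1|\le u_0$. So, for small $u_0$, every coordinate of $v_n^+-v_n^-$ has exact order $\psi_n$. An estimator with error below half the separation identifies the true hypothesis, which proves Part 2. The lower bound in Part 1 follows by taking $h_n=n^{-1/(2p)}$. ∎

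**Proof of Theorem 4.2.** *Lower bound.* Take $v^\circ\in F\cap\operatorname{int}K$. Use (6.3) with $u_n=u_0$, with $\tau_n$ equal to the claimed rate, and with
$$v_n(t)=v^\circ+8\omega_nt\,(0,\Pi^\circ,0),\qquad t\in[0,1].$$
The two half-averages have ratios $\Lambda/\Pi$ equal to $2+2\omega_n$ and $2+6\omega_n$. The linear maps in (6.3) act on this ratio by Möbius transformations. Their derivatives near $2$ exceed $\frac14$ when $u_0$ is small and $n$ is large.

Thus both models lie in $\mathcal M(\omega_n)$ if $\omega_0$ is small. By (6.4), $\|\nu_{n,t}\|\lesssim\omega_n\tau_n^3+\tau_n^4\le2n^{-1/2}$. Since $H_n^+-H_n^-=2u_0\tau_n$, Proposition 6.2(a) gives the lower bound.

*Upper bound.* Let primes denote fitted values. Let $d$ be the larger of the two distances from Proposition 2.3, one for each half. As in (6.1), $\mathbb Ed\lesssim n^{-1/2}$. By Proposition 2.3(c), it suffices to treat $e\log n\le1$. Part (a) then gives $|H-H'|^4\lesssim d$.

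Let $b_l,c_l$ be the coefficients of $\delta_\varepsilon,\delta_{2\varepsilon}$ in $\mu^n_{(H,v^{(l)})}$. Their absolute values are of order one, and $|b_1/c_1-b_2/c_2|\gtrsim\omega_n$. Identity (7.2) below gives
$$|\varepsilon|\,|H-H'|\,\big|b_l(\varepsilon-2\varepsilon')+4c_l(2\varepsilon-\varepsilon')\big|\lesssim d,\qquad l=1,2.$$
We invert this $2\times2$ system and use $|\varepsilon-2\varepsilon'|+|2\varepsilon-\varepsilon'|\ge e$. This yields $\omega_n|\varepsilon|e|H-H'|\lesssim d$.

If $|\varepsilon|/e$ is below a sufficiently small constant, then $|\varepsilon'|=e$, and (7.1) gives $e^2|H-H'|\lesssim d$ directly. In either case, $\omega_n|H-H'|^3\lesssim d$. ∎

For the remaining two theorems, call $(n^{1/8}\varepsilon,v)$ the *rescaled version* of $\theta$. Let $\hat\xi=(\hat h,\hat v_n)$ be that of $\hat\theta_n$. When the rescaled version $\xi'$ of $\theta'$ stays bounded,
$$n^{j/8}m_j(\theta')=M_j(\xi')+o(1),\qquad \mu^n_{\theta'}(\gamma)=\sum_{j\le4}m_j(\theta')g_j+O(n^{-5/8}). \tag{6.5}$$
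We record three facts. In the first two, we are in the setting of Proposition 6.2(c), and $\theta_n\in I\times K$ has rescaled version tending to $\xi$.

*Fact 1.* The distance from $\hat\xi$ to $\{\xi'\in\mathbb R\times K:M_j(\xi')=M_j(\xi),\ j\le3\}$ tends to $0$ in probability. Indeed, $\hat\xi$ is tight by Theorem 3.1. By (6.1) and (6.5), $M_j(\hat\xi)\to M_j(\xi)$ in probability for $j\le3$.

*Fact 2.* Write $\hat V=\sum_{j\le4}\hat m_jg_j+R_n$ with $R_n\perp g_0,\dots,g_4$. By Proposition 6.2(c), $R_n$ and $\hat m_j-m_j(\theta_n)$ are $O_{\mathbb P}(n^{-1/2})$. Since $g^\perp$ vanishes at lag $0$,
$$U_n:=\sqrt n\,\hat m_4=\sqrt n\,\langle\hat V,g^\perp\rangle/J_r\xrightarrow{d}N\big(M_4(\xi),\ m^2/J_r\big).$$

*Fact 3.* Let $\zeta\in(\mathbb R\setminus\{0\})\times(\operatorname{int}K\setminus F)$, and let $x_{n,j}\to M_j(\zeta)$ for $j\le3$. For large $n$, there is $\theta_n'\in I\times K$ with $n^{j/8}m_j(\theta_n')=x_{n,j}$ for $j\le3$, whose rescaled version tends to $\zeta$. To see this, use Proposition 2.2(c) to find $(h_n',\bar v_n)\to\zeta$ with moments $x_{n,j}$. Then put $H_n'=\frac12+n^{-1/8}h_n'$ and $v_n'=T_{n,H_n'}^{-1}\bar v_n$.

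**Proof of Theorem 3.2.** By Fact 1 and Proposition 2.2(b), $\hat\xi$ approaches $\{\xi,\xi^*\}$ in probability. For $\theta'$ with bounded rescaled version $\xi'$, (2.1) and (6.5) give
$$\sqrt n\big(\hat V-\mu^n_{\theta'}(\gamma)\big)=\sqrt nR_n+\big(U_n-M_4(\xi')\big)g^\perp+\sum_{j\le3}z_jg_j+o(1),$$
where $z_j=\sqrt n(\hat m_j-m_j(\theta'))+\beta_j(U_n-M_4(\xi'))$. The three terms are orthogonal. They remain so under the limiting weight matrix, since the first two vanish at lag $0$.

Let $Q_n$ be $n$ times the criterion (3.1). At $\theta'=\hat\theta_n$, the left side above is $O_{\mathbb P}(1)$, so
$$Q_n(\hat\theta_n)\ge n|R_n|^2+J_r\big(U_n-M_4(\hat\xi)\big)^2+o_{\mathbb P}(1).$$
For $\zeta\in\{\xi,\xi^*\}$, apply Fact 3 to
$$x_{n,j}=n^{j/8}\big(\hat m_j+n^{-1/2}\beta_j(U_n-M_4(\zeta))\big),$$
which converges in probability to $M_j(\zeta)$. With probability tending to one, this produces a competitor with $z_j=o_{\mathbb P}(1)$ for all $j\le3$. Its criterion is $n|R_n|^2+J_r(U_n-M_4(\zeta))^2+o_{\mathbb P}(1)$.

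Hence, outside an event of vanishing probability, $\hat\xi$ is near whichever of $\xi,\xi^*$ has its fourth moment closer to $U_n$. These moments differ by $h^4S(v)\neq0$, and Fact 2 gives the stated mass. ∎

**Proof of Theorem 4.1.** *Lower bound.* Take $v\in\operatorname{int}E\setminus F$ and $h$ with $|h^*-h|>2t$. Let $\theta_n=(\frac12+hn^{-1/8},v)$. With the coefficients in (2.1) for $r=\infty$, set $y_4=h^4S(v)$ and $y_j=-\beta_jy_4$ for $j\le3$.

Fact 3 at $\zeta=\xi^*$ gives $\theta_n'$ with $m_j(\theta_n')=m_j(\theta_n)+n^{-1/2}y_j$ for $j\le3$. By (6.5), $\sqrt n(m_4(\theta_n')-m_4(\theta_n))\to y_4$. Since $\sum_jy_jg_j=y_4g^\perp$, Proposition 6.2(b) and (4.1) yield
$$\pi_n/2\to\Phi\Big(-\sqrt J\,\kappa(v)\big((h^*-h)/2\big)^4\Big).$$
Eventually $|H_n'-H_n|>2tn^{-1/8}$, so the minimax error probability is at least $\pi_n/2$. Now let $|h^*-h|\downarrow2t$ and optimize over $v$.

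*Upper bound.* Fix $r\ge5$ and $\eta\in(0,t)$, and use the identity weight in (3.1). Define $\check H=\frac12+n^{-1/8}\check h$ by the first applicable rule:

1. If $|\hat h|>1/\eta$, or $\hat v_n$ has no twin, or $\operatorname{dist}(\hat v_n^*,K)>\eta$, put $\check h=\hat h$.
2. If $|\hat h^*-\hat h|\le2(t-\eta)$, put $\check h=(\hat h+\hat h^*)/2$.
3. Otherwise, let $\check h$ be the first coordinate of whichever of $\hat\xi,\hat\xi^*$ has its fourth moment closer to $U_n$.

It suffices to bound the error probability along parameters whose rescaled versions $(h_n,v_n)$ converge to some $(h,v)\in[-\infty,\infty]\times K$.

On $\{Z_n\le\ell\}$ and for large $n$, Proposition 2.3 shows that either $|\hat h-h_n|\le n^{-1/8}$ or $\max(|\hat h|,|h_n|)^3|\hat h-h_n|\lesssim\ell$. By (6.1) and Markov's inequality,
$$\limsup_n\mathbb P\big(|\hat h|>1/\eta,\ |\hat h-h_n|>t\big)\lesssim\eta^3/t. \tag{6.6}$$

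In three cases the error probability vanishes. If $|h|=\infty$, the same dichotomy gives $\hat h-h_n\to0$ in probability, and rule 1 applies. If $h=0$, then $\hat h\to0$ by Fact 1, and $\check h\to0$ because $\frac12<q<2$. If $0<|h|<\infty$ and $\Lambda<0$, then $\hat\xi\to\xi$ and rule 1 applies.

Suppose finally that $0<|h|<\infty$ and $\Lambda>0$. The unordered pair $\{\hat\xi,\hat\xi^*\}$ converges in probability to $\{\xi,\xi^*\}$. So rule 2 errs with vanishing probability. If $\hat\xi$ is near $\xi^*$, then $\hat v_n^*$ is near $v\in K$. So the errors of rule 1 are covered by (6.6).

Rule 3 is used with vanishing probability unless $|h^*-h|\ge2(t-\eta)$ and $v$ belongs to
$$E_\eta=\{v\in K:\Lambda>0,\ \operatorname{dist}(v^*,K)\le\eta\}.$$
In that case, Fact 2 and (4.1) bound its limiting error probability by
$$\Phi\Big(-\sqrt{J_r}\,(t-\eta)^4\min_{E_\eta}\kappa\Big).$$
The compact sets $E_\eta$ decrease to $E$, so $\min_{E_\eta}\kappa\to\kappa_K$ as $\eta\downarrow0$. Letting $\eta\downarrow0$ and then $r\to\infty$ completes the proof. ∎

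## 7. Proofs of the auxiliary results

**Proof of Lemma 2.1.** For $k\ge2$,
$$\gamma_k(x)=\tfrac12x(1+x)\int_{-1}^1(1-|u|)(k+u)^{x-1}\,du .$$
Hence $\sup_{|x|\le1/4}|\gamma_k^{(j)}(x)|\lesssim k^{-3/4}(\log k)^j$ for $j\le5$, which is square summable.

Let $x_0,\dots,x_4$ be distinct points carrying $\nu$, and put $P_j(x)=\prod_{i<j}(x-x_i)$. Newton's interpolation formula gives
$$\nu(f)=\sum_{j\le4}f[x_0,\dots,x_j]\,\nu(P_j),\qquad \max_j|\nu(P_j)|\asymp\|\nu\|.$$
For (b), apply this to the remainder of the fourth-order Taylor expansion of $\gamma_k$ at $0$. Its divided differences of order at most four are bounded by $e\sup_{|x|\le e}|\gamma_k^{(5)}(x)|$.

For (a), the matrix $(\gamma_k[x_0,\dots,x_j])_{k,j\le4}$ extends continuously to coinciding nodes. The functions $\gamma_0,\dots,\gamma_4$ form a basis of the span of $1,2^x,\dots,5^x$. By Rolle's theorem, a nonzero element of this span has at most four real zeros, counted with multiplicity. So the matrix is invertible for all nodes, and its inverse is bounded by compactness. This proves (a). Taking all nodes equal to $0$ proves the linear independence. ∎

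The next two proofs rest on four identities. Let
$$\nu=(C\delta_0+b\delta_\varepsilon+c\delta_{2\varepsilon})-(C'\delta_0+b'\delta_{\varepsilon'}+c'\delta_{2\varepsilon'}),\qquad P(x)=x(x-\varepsilon')(x-2\varepsilon').$$
Evaluation at the atoms gives
$$\nu\big(x(x-2\varepsilon)(x-\varepsilon')\big)=(\varepsilon-\varepsilon')(4c'\varepsilon'^2-b\varepsilon^2), \tag{7.1}$$
$$\nu(P)=\varepsilon(\varepsilon-\varepsilon')\big(b(\varepsilon-2\varepsilon')+4c(2\varepsilon-\varepsilon')\big), \tag{7.2}$$
$$\nu\big((x-\varepsilon)P\big)=4c\,\varepsilon^2(\varepsilon-\varepsilon')(2\varepsilon-\varepsilon'), \tag{7.3}$$
$$\nu\big((x-2\varepsilon)P\big)=-b\,\varepsilon^2(\varepsilon-\varepsilon')(\varepsilon-2\varepsilon'). \tag{7.4}$$
For $|\varepsilon|,|\varepsilon'|\le1$, each left side is $O(\|\nu\|)$. The role of the sign is visible in (7.1): its last factor cannot cancel if $b<0<c'$.

**Proof of Proposition 2.2.** (a) The definitions give $q(v^*)=1/q(v)$ and $(\Lambda^*/\Pi^*)(\Lambda/\Pi)=4$. Also, $q=1$ on $F$. This proves the claims about the involution and $F$. For $j\ge1$,
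$$M_j(\xi)=h^j(2\Lambda+2^j\Pi),\qquad M_j(\xi^*)=q^{j-2}h^j(4\Pi+2^{j-1}\Lambda).$$
These agree for $j=1,2,3$, and $M_0$ is preserved by the definition of $C^*$. For $j=4$, use
$$(\Lambda+4\Pi)^2(\Pi+2\Lambda)-(2\Lambda+16\Pi)(\Lambda+\Pi)^2=3\Lambda\Pi(2\Pi-\Lambda).$$

(b) Since $M_2-hM_1=2\Pi h^2$, we have $h=0$ exactly when $M_1=M_2=0$. If $h'=h\ne0$, the Vandermonde system gives $v'=v$.

If $h,h'$ are distinct and nonzero, apply (7.1) to $\mu_\xi-\mu_{\xi'}$ and to $\mu_{\xi'}-\mu_\xi$. This gives $2\Pi'h'^2=\Lambda h^2$ and $2\Pi h^2=\Lambda'h'^2$, so $\Lambda>0$. Equality of $M_1$ now forces $h'/h=q(v)$, and equality of $M_0$ gives $C'=C^*$.

(c) Let $(\dot h,\dot v)$ lie in the kernel of the differential at $\xi$. For the fixed cubic $f(x)=x(x-h)(x-2h)$, the derivative of $\mu_\xi(f)$ in this direction is $\dot h\,h^2(4\Pi-2\Lambda)$. So $\dot h=0$, and then $\dot v=0$ by the Vandermonde system. ∎

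**Proof of Proposition 2.3.** Take $\nu=\mu^n_\theta-\mu^n_{\theta'}$, so that $|b|\asymp n^{-\varepsilon}$ and $c\asymp n^{-2\varepsilon}$. If $|\varepsilon|=e$, then $|2\varepsilon-\varepsilon'|\ge e$, and (7.3) gives
$$c\,e^3|H-H'|\lesssim\|\nu\|. \tag{7.5}$$

(a) Here $s_n(H)$, $s_n(H')$ and the absolute values of all coefficients are of order one. By symmetry, assume $|\varepsilon|=e>0$. Then (7.5) bounds $e^3|H-H'|$. For $j=1,2$,
$$\nu(x^j)=\varepsilon^j\big(b-b'+2^j(c-c')\big)+O\big(e^{j-1}|H-H'|\big).$$
Together with $\nu(1)$, this bounds the differences of the three coefficients by a multiple of $d/e^2+|H-H'|/e$. In the present range, $T_{n,H}^{-1}$ is bounded and its $H$-derivative is $O(\log n)=O(1/e)$. Therefore
$$e^2|v-v'|\lesssim d+e|H-H'|, \tag{7.6}$$
and (a) follows.

(b) By (7.6), it suffices to show $e^2|H-H'|\lesssim d$. If this fails for every $\eta$, there is a sequence with $v\in K_0$, $H\ne H'$, $e\log n\to0$ and $d=o(e^2|H-H'|)$.

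Along a subsequence, $(\varepsilon/e,v)\to\xi$ and $(\varepsilon'/e,v')\to\xi'$, with $\max(|h|,|h'|)=1$. As $d=o(e^3)$, the limits share $M_0,\dots,M_3$. By Proposition 2.2(b) and the definition of $K_0$, we have $\xi'=\xi$.

Dividing (7.1) by $e^2(\varepsilon-\varepsilon')$ and passing to the limit gives $4\Pi=2\Lambda$. The limit point in $K_0$ is then its own twin, a contradiction.

(c) Since $|m_0(\theta)-m_0(\theta')|\le\ell n^{-1/2}s_n(H)$, we have $s_n(H')\asymp s_n(H)$ for large $n$. So we may again assume $|\varepsilon|=e$. As $c/s_n(H)\asymp n^{-2\max(\varepsilon,0)}$, (7.5) gives
$$|H-H'|\lesssim\ell\eta^{-3}n^{2\max(\varepsilon,0)-1/2}(\log n)^3 .$$
This suffices if $\varepsilon<0$.

If $\varepsilon>0$, the right side is $o(1/\log n)$ because $H_+<\frac34$. Thus $|H-H'|\le e/4$ and $|\varepsilon-2\varepsilon'|\ge e/2$ for large $n$. Now (7.4) gives $|H-H'|\lesssim\ell\eta^{-3}n^{H_+-1}(\log n)^3=o(n^{-1/4})$. ∎

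For the last two proofs, put $W=(B,B')$, $\sigma^0=(\sigma,0)$ and $\sigma^1=(\rho,\rho')$. For $\alpha,\beta\in\{0,1\}$, the process $w^{\alpha\beta}=\sigma^\alpha\cdot\sigma^\beta$ is a coordinate of $v(\cdot)$. Define
$$G^0=\mathbf 1_{(0,1]},\qquad G^1(x)=N_H\big(x_+^\varepsilon-(x-1)_+^\varepsilon\big),\qquad G_i^\alpha(s)=n^{-\alpha\varepsilon}G^\alpha(i-ns).$$
Apart from the drift, $\Delta_iY=X_i^0+X_i^1$ with $X_i^\alpha=\int G_i^\alpha\,\sigma^\alpha\cdot dW$.

Let $\Gamma_k^{\alpha\beta}=\int G^\alpha(x)G^\beta(x+k)\,dx$. The covariance of fractional Gaussian noise and a direct integration give
$$\Gamma_k^{00}=\gamma_k(0),\qquad \Gamma_k^{01}+\Gamma_k^{10}=2\phi_H\gamma_k(\varepsilon),\qquad\Gamma_k^{11}=\gamma_k(2\varepsilon). \tag{7.7}$$
Moreover, $\|G^\alpha\|_{L^2}=1$, and $|G^\alpha(x)|\lesssim|\varepsilon|x^{\varepsilon-1}$ for $x\ge2$.

**Proof of Proposition 6.1.** Write $s_n=s_n(H)$, and note that $n^{-(\alpha+\beta)\varepsilon}\le s_n$. By Cauchy–Schwarz, the terms of $\hat V_k$ that involve the drift have $L^1$ norm $O(\sqrt{s_n/n})$.

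By Itô's formula, $\sum_iX_i^\alpha X_{i+k}^\beta$ equals
$$n^{-1-(\alpha+\beta)\varepsilon}\sum_i\int_0^\infty G^\alpha(x)G^\beta(x+k)\,w^{\alpha\beta}\Big(\frac{i-x}n\Big)dx \tag{7.8}$$
plus two iterated Itô integrals with the deterministic kernel $\sum_iG_i^\alpha(s)G^\beta_{i+k}(t)$. As the $\sigma^\alpha$ are bounded, the second moments of these integrals are at most a multiple of the squared $L^2$ norm of this kernel. That squared norm is
$$n^{-2-2(\alpha+\beta)\varepsilon}\sum_{i,j}\gamma_{|i-j|}(2\alpha\varepsilon)\gamma_{|i-j|}(2\beta\varepsilon)\lesssim s_n^2/n,$$
because $H_+<\frac34$.

Next, $\mathbb E|w^{\alpha\beta}((i-x)/n)-w^{\alpha\beta}(i/n)|\lesssim(x/i)^{1/2}$. This follows from the regularity in (A) for $x\le i$, and from boundedness for $x>i$. Also, $\int G^\alpha(x)^2x^{1/2}dx\lesssim1$ uniformly in $H\in I$. By Cauchy–Schwarz, freezing $w^{\alpha\beta}$ at $i/n$ in (7.8) costs $O(s_nn^{-1}\sum_ii^{-1/2})=O(s_nn^{-1/2})$ in $L^1$.

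Replacing the resulting Riemann sum by an integral has the same cost. Summing over $\alpha,\beta$ and using (7.7) gives $\mu^n_\theta(\gamma_k)$. The argument is unchanged on either half of the sample. ∎

**Proof of Proposition 6.2.** Let $\Sigma$ be the covariance matrix of $X=(\sqrt n\Delta_iY)_{i\le n}$ in the first model. Let $\bar\Sigma$ be the symmetric matrix with entries $\bar\Sigma_{i,i+k}=\mu^n_{(H_n,v_n(i/n))}(\gamma_k)$. Define $\Sigma'$ and $\bar\Sigma'$ in the same way for the second model. By (7.7) and the Lipschitz property,
$$|\Sigma_{i,i+k}-\bar\Sigma_{i,i+k}|\lesssim\sum_{\alpha,\beta}\int_0^\infty|G^\alpha(x)G^\beta(x+k)|\min(x/n,1)\,dx .$$
The range $x\le2$ contributes $O(1/n)$ for $k\le1$ and $O(|\varepsilon_n|/n)$ for $k\ge2$. The range $x>2$ contributes $O(\varepsilon_n^2n^{-1}\log n)$. So all entries of $\Sigma-\bar\Sigma$ are $O(1/n)$, and they are uniformly $o(1/n)$ outside three diagonals. In particular, $\|\Sigma-\bar\Sigma\|_{\rm F}\to0$ in Frobenius norm.

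For $k\ge1$, $\gamma_k(x)$ has the sign of $x$. Therefore
$$2\sum_{k=1}^n|\gamma_k(x)|=\big|(n+1)^{1+x}-n^{1+x}-1\big|\to0\quad\text{if }x\log n\to0 .$$
Bounding row sums, we obtain
$$\|\Sigma-D_n\|_{\rm op}\to0,\qquad D_n=\operatorname{diag}\big((C_n+2\Lambda_n+\Pi_n)(i/n)\big)_{i\le n}. \tag{7.9}$$
The diagonal entries of $D_n$ are bounded above and away from zero. The same statements hold for the second model.

(a), (b) Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. By (7.9) and $\sup_t|\nu_{n,t}(1)|\to0$, we have $\max_i|\alpha_i|\to0$. Lemma 2.1(b) gives
$$\|\bar\Sigma'-\bar\Sigma\|_{\rm F}^2\le2\sum_i|\nu_{n,i/n}(\gamma)|^2=O(1).$$
So every subsequence has a further subsequence along which $\sum_i\alpha_i^2\to2D^2$ for some finite $D\ge0$.

Under the first model, the log-likelihood ratio is
$$\frac12\sum_i\Big(\frac{\alpha_i}{1+\alpha_i}\chi_i-\log(1+\alpha_i)\Big),$$
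with independent $\chi^2_1$ variables $\chi_i$. By Lyapunov's theorem, it converges in law to $N(-D^2/2,D^2)$. Since $\pi_n$ is the expected minimum of $1$ and the likelihood ratio, $\pi_n\to2\Phi(-D/2)$. This proves (a).

In (b), Lemma 2.1(b) gives $\sqrt n\,\nu_n(\gamma)\to\sum_jy_jg_j$ in $\ell^2$, and the limit vanishes at lag $0$. Thus
$$\|\Sigma'-\Sigma\|_{\rm F}^2=n\,\nu_n(\gamma_0)^2+2\sum_{k=1}^{n-1}(n-k)\nu_n(\gamma_k)^2\to2\Big|\sum_jy_jg_j\Big|^2 .$$
By (7.9), $D=|\sum_jy_jg_j|/m$, as required.

(c) The entrywise bound and (6.5) give $\mathbb E\hat V=\sum_{j\le4}m_j(\theta_n)g_j+o(n^{-1/2})$. For $u\in\mathbb R^r$, write $\sqrt n\langle u,\hat V\rangle=n^{-1/2}X^\top\mathsf TX$. Here $\mathsf T$ is the symmetric band matrix with $u_0$ on the diagonal and $u_k/2$ on the $k$th off-diagonals.

The eigenvalues of $n^{-1/2}\Sigma^{1/2}\mathsf T\Sigma^{1/2}$ are $O(n^{-1/2})$. By (7.9), the variance of the quadratic form is
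$$\frac2n\operatorname{tr}\big((\mathsf T\Sigma)^2\big)=\frac2n\operatorname{tr}\big((\mathsf TD_n)^2\big)+o(1)\to m^2\Big(2u_0^2+\sum_{k\ge1}u_k^2\Big).$$
Lyapunov's theorem and the Cramér–Wold device finish the proof. ∎
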